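# Online Strategic Classification When Every Agent Manipulates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear classification from revealed preferences. The learner announces a classifier, an agent alters its features at a private cost, and the learner sees only the altered features and the label. Dong et al. (2018) obtained regret polynomial in the dimension $d$, assuming that agents with positive labels never manipulate. We show that this assumption cannot be dropped. When everyone manipulates, the regret over $T$ rounds is $\Omega(T^{(d-1)/(d+1)})$ for both logistic and hinge loss, so it stays linear for exponentially many rounds. For logistic loss and every fixed $d\ge22$, we match this rate up to logarithmic factors. For both losses and all $d$, we prove an upper bound of $\widetilde O(dT^{(d+2)/(d+4)})$. With hinge loss, learning remains exponentially slow even for well-conditioned quadratic costs.

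## 1 Introduction

People who are judged by a classifier have reason to adapt to it. Strategic classification (Brückner and Scheffer, 2011; Hardt et al., 2016) models this as a Stackelberg game in which the learner leads and the agents follow. Since manipulation costs are rarely known, Dong et al. (2018) proposed learning from the agents' reports alone. They achieved regret $O(\sqrt d\,T^{3/4})$ for a broad family of costs, provided that only negative agents manipulate.

That restriction suits spam filtering, where legitimate senders ignore the filter. It does not suit admissions or lending, where qualified applicants also prepare for the test. To our knowledge, it has remained open whether regret of the form $\mathrm{poly}(d)\,T^{1-\Omega(1)}$ is possible in this case, and what the optimal rate is.

In round $t$, the learner announces $\beta_t$. An agent with features $x_t$, label $y_t\in\{\pm1\}$ and cost $f_t$ reports a maximizer $\hat x_t(\beta_t)$ of $\beta_t\cdot\hat x-f_t(\hat x-x_t)$. The learner sees the report and the label, and pays $c_t(\beta_t)=\ell(y_t\,\beta_t\cdot\hat x_t(\beta_t))$. The Stackelberg regret is

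$$
\mathcal R(T)=\mathbb E\Big[\sum_{t=1}^Tc_t(\beta_t)-\min_{\|\beta\|\le1}\sum_{t=1}^Tc_t(\beta)\Big].
$$

Three effects determine its size.

1. **Unqualified agents oppose the learner.** They raise a score that the learner wants low. Their loss stays convex in $\beta$.
2. **Qualified agents cooperate with the learner.** They raise a score that the learner wants high, using knowledge that the learner lacks. An applicant who prepares adequately for every test gives no hint of the one test at which she would excel.
3. **Reports carry partial gradients.** A report shows where the agent ended up, but not where it started.

The second effect is the *curse of expertise* of Zhao, Zhu, Jiao and Jordan (2023). They showed that an omniscient, cooperative follower can turn a linear reward into $\max\{1-\epsilon,\theta\cdot a\}$, which is flat outside a small cap. Our starting point is that a qualified agent is such a follower.

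### 1.1 Main results

We first answer the question of polynomial regret in the negative.

**Theorem 1.1 (Curse of expertise, informal).** *For logistic or hinge loss, every algorithm has regret $\Omega(T^{(d-1)/(d+1)})$ on some i.i.d. population with one cost function per label.*

The best previous guarantee that we know for this setting is the generic Lipschitz bandit rate $\widetilde O(T^{(d+1)/(d+2)})$. It needs about $\epsilon^{-(d+2)}$ rounds to reach average regret $\epsilon$. We roughly halve this exponent.

**Theorem 1.2 (Optimal rate, informal).** *Against any sequence of agents, regret $\widetilde O(dT^{(d+2)/(d+4)})$ is achievable for both losses. For logistic loss and fixed $d\ge22$, the minimax regret is $\widetilde\Theta(T^{(d-1)/(d+1)})$.*

One might hope that the standard quadratic costs are easier. This depends on the loss.

**Theorem 1.3 (Quadratic costs, informal).** *For quadratic costs and fixed $d$, the minimax regret is $\widetilde\Omega(T^{(d-3)/(d-1)})$ with hinge loss and $\widetilde O(\sqrt T)$ with logistic loss.*

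### 1.2 Related work

**Strategic classification.** The closest work is Dong et al. (2018), whose model we keep except that positive agents also best respond. Haghtalab et al. (2022) extend their one-sided model to non-myopic agents. Chen et al. (2020) and Ahmadi et al. (2021) let both labels manipulate, but study the zero-one loss under different response models. Sundaram et al. (2021) and Shao et al. (2023) prove hardness results for individual costs, again for the zero-one loss. Levanon and Rosenfeld (2022) study aligned incentives offline.

**Nonconvex bandits.** Discretization gives the Lipschitz rate quoted above (Kleinberg, 2004). The same worst-case exponent appears for performative feedback (Jagadeesan et al., 2022). Our first lower bound adapts the hidden cap of Zhao et al. (2023), which builds on the ReLU bandit of Dong, Yang and Ma (2021). Our second uses a density that oscillates in a hidden direction, an idea from computational lower bounds (Diakonikolas et al., 2017; Bruna et al., 2021).

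**Exploration by duality.** We pass from a one-round inequality to adversarial regret by a known method (Russo and Van Roy, 2016; Bubeck et al., 2015; Bubeck and Eldan, 2016; Foster et al., 2022). Our contribution is the choice of exploration distributions. It draws on polytope approximation (Dudley, 1974; Bronshteyn and Ivanov, 1975), Minty's (1962) parametrization of monotone maps, and barycentric spanners (Awerbuch and Kleinberg, 2008).

## 2 Formulation

Classifiers lie in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. The loss is either $\ell(z)=\log(1+e^{-z})$ or $\ell(z)=(1-z)_+$. Both are convex, nonincreasing and 1-Lipschitz, with slope at most $-1/4$ on $(-1,1)$.

Fix a degree $r>1$ and put $s=r/(r-1)$. As in Dong et al. (2018), a cost $f$ is convex, positive away from the origin, and positively homogeneous of degree $r$. Its conjugate $f^*$ is homogeneous of degree $s$, and the best responses form the set $x+\partial f^*(\beta)$. By Euler's identity, they all give the same *score*

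$$
g(\beta)=\beta\cdot\hat x(\beta)=\beta\cdot x+sf^*(\beta).
$$

We assume $\|x\|\le1$ and $s\|\hat x(\beta)-x\|\le3$ for every best response to every $\beta\in\mathbb B$. Thus $g$ is convex and 4-Lipschitz on $\mathbb B$, with $g(0)=0$.

The agents and their tie-breaking rules are arbitrary but fixed before play. The learner knows $d$, $r$, $T$ and $\ell$.

**Notations.** A *population* $P$ is a distribution over agents, with loss $L_P(\beta)=\mathbb E_P\,\ell(yg(\beta))$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{Hel}^2(Q,Q')=1-\int\sqrt{dQ\,dQ'}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants unless stated otherwise. A tilde hides powers of $\log T$.

**Quadratic family.** A cost is *quadratic* if $f(v)=\frac12v^\top\Sigma^{-1}v$ with $\Sigma\succ0$. In that case $\hat x(\beta)=x+\Sigma\beta$.

## 3 Qualified agents: Curse of expertise

### 3.1 An exponential lower bound

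**Theorem 3.1.** *Let $d\ge2$ and $r>1$, and take either loss. For every algorithm and horizon $T$, there is a population with one cost function per label on which i.i.d. agents force*

$$
\mathcal R(T)\gtrsim s^{-3}\,T^{(d-1)/(d+1)}.
$$

Average regret $\epsilon$ therefore takes at least $(c/\epsilon)^{(d+1)/2}$ rounds, where $c>0$ depends only on $r$. Appendix A.2 proves this with the following population.

**Example 3.2.** Fix a unit vector $\theta$ and $\epsilon\in(0,1)$, and let $b=1/(2s)$. Let $\|\cdot\|_\theta$ be the norm whose unit ball is the convex hull of $(1-\epsilon)\mathbb B$ and $\pm\theta$. The labels are equally likely.

- Positive agents have cost $b^{1-r}\|v\|_\theta^r/r$ and features $(b/4)\xi$, where $\xi$ has density proportional to $(1-\|\xi\|^2)_+^2$.
- Negative agents have cost $(b/16)^{1-r}\|v\|^r/r$ and features $0$.

A positive agent's score is

$$
g(\beta)=\beta\cdot x+b\max\{(1-\epsilon)\|\beta\|,\ |\theta\cdot\beta|\}^s. \tag{1}
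$$

Unless $\beta$ is nearly parallel to $\theta$, the agent moves straight along $\beta$. Its report then says nothing about $\theta$, and the learner has to search the sphere cap by cap.

### 3.2 An exponential upper bound

**Theorem 3.3.** *For either loss, some algorithm that uses only labels and scores achieves*

$$
\mathcal R(T)\lesssim d\,T^{(d+2)/(d+4)}\log(3T).
$$

A positive agent's loss is a difference of two convex functions, $\ell(g)=(\ell(g)+g)-g$. The score reveals the value of each. We show that about $\epsilon^{-d/2}$ test points can verify a guess for such a pair to accuracy $\epsilon$, even when the functions have kinks.

The next lemma turns verification into a regret bound.

**Lemma 3.4.** *Let $\mathcal V$ be a convex set of maps $(L,\mu):\mathbb B\to[-5,5]\times[-5,5]^n$. An adversary fixes a sequence $(L_t,\mu_t)\in\mathcal V$. Playing $\beta$ costs $L_t(\beta)$ and reveals a random vector in $[-5,5]^n$ with conditional mean $\mu_t(\beta)$. Assume the following.*

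1. *There is a map $\pi$ from $\mathbb B$ to a finite subset $\Pi$ such that replacing $\beta$ by $\pi(\beta)$ changes each coordinate of each member of $\mathcal V$ by at most $1/T$.*
2. *For each $(\bar L,\bar\mu)\in\mathcal V$ there is a distribution $p$ on $\mathbb B$ such that, for all $(L,\mu)\in\mathcal V$,*

$$
\mathbb E_p\bar L-\min L\le\alpha+\Lambda\,\mathbb E_p\|\mu-\bar\mu\|^2. \tag{2}
$$

*Then some algorithm has regret at most $\alpha T+2+100n\Lambda(1+\log|\Pi|)$.*

The algorithm is an optimal mixed strategy in a game with finitely many learner strategies. We make no claim of computational efficiency. Both proofs are in Appendix A.

## 4 Learning from the reported features

Theorem 3.3 discards most of each report. Using the whole report gives the optimal exponent.

### 4.1 A matching upper bound

**Theorem 4.1.** *For logistic loss, $r>1$, $d\ge22$ and $T\ge2$, some algorithm achieves*

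$$
\mathcal R(T)\le C(d,r)\,T^{(d-1)/(d+1)}\log^{15}T.
$$

Together with Theorem 3.1, this shows that average regret $\epsilon$ takes $\epsilon^{-(d+1)/2}$ rounds, up to logarithmic factors and constants depending on $d$ and $r$.

### 4.2 Description of the tests

The gradient of a population's loss is

$$
\nabla L=s\,o-(s-1)\,m,\qquad o=\mathbb E[y\ell'(yg)\hat x],\qquad m=\mathbb E[y\ell'(yg)x]. \tag{3}
$$

Each round gives an unbiased sample of $o$, while $m$ involves the hidden features. Appendix B verifies a guess for $L$ to accuracy $\delta^2$ using three observations.

**Few rays suffice.** By homogeneity, it is enough to check $O(\delta^{-(d-1)})$ suitably chosen rays. Because the logistic loss is analytic, each ray needs only polylogarithmically many points.

**Short segments are cheap.** The difference in loss between two points at distance $\delta$ is known to accuracy $\delta^2$ once the average gradient between them is known to accuracy $\delta$. We link the test points by short segments, along which the guessed loss stays low, to a much smaller set where the loss is measured directly.

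**The hidden term needs less accuracy.** Since $m$ is integrated only over short segments, accuracy $\delta^{5/4}$ suffices. Finite differences on a coarser set of points supply it.

## 5 Quadratic costs

### 5.1 Hinge loss

With quadratic costs, the report is linear in the agent's parameters $(x,\Sigma)$. A population of such agents can still hide a cap.

**Theorem 5.1.** *Take hinge loss and $d\ge4$. For every algorithm and horizon $T$, there is a population with quadratic costs satisfying $\frac14I\preceq\Sigma\preceq\frac32I$ on which i.i.d. agents force*

$$
\mathcal R(T)\gtrsim\frac{T^{(d-3)/(d-1)}}{\sqrt d\,\log^{3/2}(dT)}.
$$

At $T=2^d$ the bound is of order $T/d^2$. This excludes every guarantee of the form $\mathrm{poly}(d)\,T^{1-\Omega(1)}$.

**Example 5.2.** The labels are equally likely, and negative agents have $(x,\Sigma)=(0,I/4)$. For positive agents, start from the reference law

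$$
x\sim N(0,\sigma^2I),\qquad \Sigma=I+\sigma\Xi,
$$

where $\Xi$ is the symmetric part of an independent matrix with i.i.d. standard Gaussian entries. Put $Z_\beta=\beta\cdot x+\sigma\beta^\top\Xi\beta$. For a unit vector $\theta$, multiply the reference density by

$$
1+\tfrac12\big(\cos\lambda Z_\theta-\mathbb E\cos\lambda Z_\theta\big).
$$

Finally, replace $(x,\Sigma)$ by $(0,I)$ whenever $\|x\|>1$ or $\sigma\|\Xi\|_{\rm op}>1/2$.

At $\beta=\theta$, the oscillation meets the kink of the hinge and lowers the loss by order $\lambda^{-2}$. Away from $\theta$, its effect on the report is exponentially small in $\lambda^2$.

### 5.2 Logistic loss

The kink is essential to Theorem 5.1.

**Proposition 5.3.** *Take logistic loss and quadratic costs. For each $\eta\in(0,1/2]$, some algorithm achieves*

$$
\mathcal R(T)\lesssim\eta T+\sqrt{Td\tbinom{d+k}{d}\log(3/\eta)},\qquad k=O(\log(1/\eta)).
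$$

For fixed $d$, taking $\eta=1/T$ gives $\widetilde O(\sqrt T)$. For a fixed target average regret, polynomially many rounds in $d$ suffice. Both results of this section are proved in Appendix C.

## 6 Conclusions

Manipulation by qualified agents makes learning from revealed preferences exponentially slow in the dimension. For both standard losses, the minimax regret exponent is $1-2/d+O(d^{-2})$. For logistic loss and $d\ge22$, it is exactly $(d-1)/(d+1)$.

We have not determined the exact exponent for hinge loss or for $d\le21$. Our general bounds leave a gap of $6/((d+1)(d+4))$ there. We also do not know whether logistic loss with quadratic costs admits regret $\mathrm{poly}(d)\,T^{1-\Omega(1)}$.

## References

- S. Ahmadi, H. Beyhaghi, A. Blum, K. Naggita. The strategic perceptron. *EC*, 2021.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
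- E. Bronshteyn, L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.
- M. Brückner, T. Scheffer. Stackelberg games for adversarial prediction problems. *KDD*, 2011.
- J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.
- S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.
- S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
- S. Bubeck, R. Eldan. Multi-scale exploration of convex functions and bandit convex optimization. *COLT*, 2016.
- Y. Chen, Y. Liu, C. Podimata. Learning strategy-aware linear classifiers. *NeurIPS*, 2020.
- I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- J. Dong, A. Roth, Z. Schutzman, B. Waggoner, Z. S. Wu. Strategic classification from revealed preferences. *EC*, 2018.
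- K. Dong, J. Yang, T. Ma. Provable model-based nonlinear bandit and reinforcement learning. *NeurIPS*, 2021.
- R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.
- N. Haghtalab, T. Lykouris, S. Nietert, A. Wei. Learning in Stackelberg games with non-myopic agents. *EC*, 2022.
- M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. *ITCS*, 2016.
- M. Jagadeesan, T. Zrnic, C. Mendler-Dünner. Regret minimization with performative feedback. *ICML*, 2022.
- R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.
- S. Levanon, N. Rosenfeld. Generalized strategic classification and the case of aligned incentives. *ICML*, 2022.
- G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
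- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- H. Shao, A. Blum, O. Montasser. Strategic classification under unknown personalized manipulation. *NeurIPS*, 2023.
- R. Sundaram, A. Vullikanti, H. Xu, F. Yao. PAC-learning for strategic classification. *ICML*, 2021.
- G. Zhao, B. Zhu, J. Jiao, M. I. Jordan. Online learning in Stackelberg games with an omniscient follower. *ICML*, 2023.

## A Proofs in Section 3

### A.1 Two tools for lower bounds

**Lemma A.1.** *For $d\ge2$ and $0<\delta\le1/2$, there are $N\ge(2\delta)^{-(d-1)}$ unit vectors with $\|\theta_i\pm\theta_j\|>2\delta$ for all $i\ne j$.*

*Proof.* For a maximal such family, the $2N$ caps of chordal radius $2\delta$ around the points $\pm\theta_i$ cover the sphere. A cap of angular radius $\varphi\le\pi/2$ has normalized measure at most $\frac12\sin^{d-1}\varphi$. To see this, substitute $\sin t=w\sin\varphi$ in $\int_0^\varphi\sin^{d-2}t\,dt$. Here $\sin\varphi\le2\delta$. ∎

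**Lemma A.2.** *Let $P_1,\dots,P_N$ be populations with losses $L_i$ and observation laws $Q_i(\beta)$, where $N\ge16$. Let $Q_0(\beta)$ be reference laws, let $U_1,\dots,U_N\subset\mathbb B$ be disjoint, and put $n=\lfloor8T/N\rfloor$. Suppose that, for each $i$:*

1. *If $\beta\notin U_i$, then $L_i(\beta)\ge\min L_i+\gamma$ and $\mathrm{TV}(Q_i(\beta),Q_0(\beta))\le1/(8T)$.*
2. *If $\beta\in U_i$, then $\mathrm{Hel}^2(Q_i(\beta),Q_0(\beta))\le h$, where $nh\le1/32$.*

*Then every algorithm has regret at least $\gamma T/4$ on some $P_i$.*

*Proof.* Let $T_i$ count the plays in $U_i$. Under the reference, some $i$ has $\mathbb E_0T_i\le T/N$. The event $E=\{T_i>n\}$ then has reference probability at most $1/8$.

Consider the hybrid that uses $Q_i$ on the first $n$ visits to $U_i$ and $Q_0$ in all other rounds. If $n=0$, it equals the reference. Otherwise, divide the square root of its likelihood ratio by $1-h$ at each modified visit. The result is a submartingale under the reference. Hence the two transcripts have Hellinger affinity at least $(1-h)^n$, and total variation distance at most $\sqrt{2nh}\le1/4$.

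The event $E$ is decided before the observation at visit $n+1$. Until then, the hybrid can be coupled with $P_i$ with failure probability at most $1/8$. Thus $E$ has probability at most $1/2$ under $P_i$. Outside $E$, at least $T-n\ge T/2$ plays have gap at least $\gamma$. Finally, $\mathcal R(T)\ge\mathbb E\sum_t(L_i(\beta_t)-\min L_i)$. ∎

### A.2 Proof of Theorem 3.1

Set $\delta=T^{-1/(d+1)}/(40s)$ and $\epsilon=\delta^2/2$, so that $s\epsilon\le\delta\le1/4$. Use Example 3.2 with the vectors of Lemma A.1, of which there are at least 20. In the reference population, replace $\|v\|_\theta$ by $\|v\|/(1-\epsilon)$. The sets

$$
U_\theta=\{\beta\in\mathbb B\setminus\{0\}:|\theta\cdot\beta|\ge(1-\epsilon)\|\beta\|\}
$$

consist of the classifiers whose direction is within $\delta$ of $\pm\theta$, so they are disjoint. Outside $U_\theta$, both the observations and the loss agree with the reference.

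**The gap.** Let $X=(b/4)\xi_1$. The reference loss depends only on $\rho=\|\beta\|$:

$$
L_0(\rho)=\tfrac12\mathbb E\,\ell\big(\rho X+b(1-\epsilon)^s\rho^s\big)+\tfrac12\ell(-b\rho^s/16).
$$

At $\rho=1$, positive scores are at least $b/2$. Hence $L_0(1)\le\ell(0)-b/16+b/32$. By Jensen's inequality, $L_0(\rho)\ge\ell(0)-b\rho^s/2$. A minimizer $\rho_0$ therefore satisfies $\rho_0^s\ge1/16$.

At $\beta=\rho_0\theta$, the score (1) exceeds its reference value by at least $b\rho_0^s\epsilon$. Both values lie in $(-1,1)$. So the loss there is at most $\min L_0-\gamma$, where $\gamma=b\epsilon/128$.

**The information.** Let $\beta\in U_\theta$ have direction $u$, and assume by symmetry that $\theta\cdot u>0$. The displacements under $\theta$ and under the reference are

$$
b\|\beta\|^{s-1}(\theta\cdot u)^{s-1}\theta\qquad\text{and}\qquad b\|\beta\|^{s-1}(1-\epsilon)^su.
$$

They differ by at most $b(\delta+s\epsilon)\le2b\delta$. At a tie, the response is a convex combination of the two, so the same bound holds.

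Let $p$ be the density of $\xi$ and let $\zeta$ be uniform on $\mathbb B$. Then

$$
\int(\partial_1\sqrt p)^2=\frac{4\,\mathbb E\zeta_1^2}{\mathbb E(1-\|\zeta\|^2)^2}=\frac{d+4}2.
$$

Shifting $\xi$ by $v$ thus costs at most $(d+4)\|v\|^2/4$ in squared Hellinger distance. Here $\|v\|\le8\delta$, so we may take $h=16(d+4)\delta^2$. This gives

$$
nh\le32(d+4)T(2\delta)^{d+1}\le32(d+4)20^{-(d+1)}\le1/32.
$$

Lemma A.2 yields $\mathcal R(T)\ge b\epsilon T/512$, as claimed. ∎

### A.3 Proof of Lemma 3.4

Restrict the learner to $\Pi$. From each observed vector $Y$, let it keep only a uniformly random index $i$ and a random sign with mean $Y_i/5$. It now has finitely many deterministic strategies. By the minimax theorem, it suffices to bound the Bayesian regret under every finitely supported prior on sequences.

Let $\beta^*$ be the best point of $\Pi$ in hindsight. Comparing with $\beta^*$ changes the regret by at most 1. In round $t$, let $(\bar L,\bar\mu)$ be the posterior mean of $(L_t,\mu_t)$. Let $(L^v,\mu^v)$ be the posterior mean given also $\beta^*=v$. All of these belong to $\mathcal V$.

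Draw $z$ from the distribution in (2) and play $\pi(z)$. With $v$ following the posterior of $\beta^*$, the conditional regret is at most

$$
\frac1T+\mathbb E_z\bar L(z)-\mathbb E_vL^v(v)\le\frac1T+\alpha+\Lambda\,\mathbb E_{v,z}\|\mu^v(z)-\bar\mu(z)\|^2.
$$

By Pinsker's inequality, the information $I_t$ gained about $\beta^*$ satisfies

$$
I_t\ge\frac1{50n}\mathbb E_{v,z}\|\mu^v(\pi(z))-\bar\mu(\pi(z))\|^2.
$$

Hence $\mathbb E_{v,z}\|\mu^v(z)-\bar\mu(z)\|^2\le100nI_t+8n/T^2$. Sum over $t$ and use $\sum_t\mathbb EI_t\le\log|\Pi|$. ∎

### A.4 Proof of Theorem 3.3

Let $\mathcal C$ be the set of convex 1-Lipschitz functions on $\mathbb B$ that vanish at 0. We have $(\ell(yg)-\ell(0))/4=G-H$, where

$$
4(G,H)=\begin{cases}(\ell(g)+g-\ell(0),\ g),&y=1,\\ (\ell(-g)-\ell(0),\ 0),&y=-1.\end{cases}
$$

Both functions lie in $\mathcal C$, and the learner observes their values. We apply Lemma 3.4 with $L=G-H$ and $\mu=(G,H)$ ranging over $\mathcal C^2$.

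Fix a reference $(\bar G,\bar H)$. Put $\Gamma=\bar L-\min\bar L\in[0,4]$ and $\kappa=1/(4d+4)$.

**Lemma A.3.** *For $\epsilon\in(0,1]$, there is a set $X\subset\mathbb B$ of size at most $M=(16/\epsilon)^{d/2}\log_2(32/\epsilon)$ with the following property. If $\mu\in\mathcal C^2$, $\gamma\ge0$ and $\|\mu-\bar\mu\|\le\gamma+\kappa\Gamma$ on $X$, then*

$$
\min L\ge\min\bar L-(2d+2)\gamma-(3d+4)\epsilon.
$$

*Proof.* Let $\Phi=\bar G+\bar H$ on $\mathbb B$ and $\Phi=\infty$ elsewhere. Take a $2\sqrt\epsilon$-net $Z$ of $3\mathbb B$ with $|Z|\le(16/\epsilon)^{d/2}$. For $z\in Z$, let $u_z$ minimize $\Phi(u)+\frac12\|u-z\|^2$. Then $w_z=z-u_z\in\partial\Phi(u_z)$.

Suppose that $w\in\partial\Phi(u)$ and $\|w\|\le2$. Choose $z$ within $2\sqrt\epsilon$ of $u+w$. Then $(u-u_z)\cdot(w-w_z)\le\frac14\|u+w-z\|^2\le\epsilon$. This inner product is the sum of the two nonnegative quantities below, so

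$$
\Phi(u)-\Phi(u_z)-w_z\cdot(u-u_z)\le\epsilon,\qquad \Phi(u_z)-\Phi(u)-w\cdot(u_z-u)\le\epsilon. \tag{4}
$$

We draw two consequences.

First, let $K_z$ be the convex set of $u$ satisfying the left inequality. Every point of $\mathbb B$ has a subgradient of norm at most 2, so these sets cover $\mathbb B$. On $K_z$, the gap in Jensen's inequality is at most $\epsilon$ for $\Phi$. The same then holds for each of $\bar G$ and $\bar H$.

Second, every convex 2-Lipschitz function $\Psi$ on $\mathbb B$ satisfies

$$
\max_{\mathbb B}(\Psi-\Phi)\le\max_z(\Psi-\Phi)(u_z)+\epsilon. \tag{5}
$$

Indeed, fix $v$ and a subgradient $w$ of $\Psi$ at $v$ with $\|w\|\le2$. Let $u$ maximize $w\cdot u-\Phi(u)$. The right inequality in (4) gives

$$
(\Psi-\Phi)(u_z)\ge\Psi(v)+w\cdot(u-v)-\Phi(u)-\epsilon\ge(\Psi-\Phi)(v)-\epsilon.
$$

Now let $K_{z,k}=\operatorname{conv}\{u\in K_z:\Gamma(u)\le2^k\epsilon\}$ for $0\le k\le\lceil\log_2(4/\epsilon)\rceil$. On this set, $\Gamma\le2^k\epsilon+\epsilon$. Let $X$ consist of the points $u_z$ and the centroids of the nonempty sets $K_{z,k}$, each taken in its affine hull.

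Apply (5) to

$$
\Psi=\Phi+\tfrac12(G-\bar G-\kappa\bar L)\qquad\text{and}\qquad\Psi=\Phi+\tfrac12(H-\bar H-\kappa\bar L).
$$

Each is a nonnegative combination of members of $\mathcal C$ with total weight 2. We obtain

$$
\max\{G-\bar G,\ H-\bar H\}\le\gamma+\kappa\Gamma+2\epsilon\quad\text{on }\mathbb B. \tag{6}
$$

Fix $u\in K_z$ and take the least $k$ with $\Gamma(u)\le2^k\epsilon$. On $K_{z,k}$ we have $\gamma+\kappa\Gamma\le\tau$, where $\tau=\gamma+2\kappa(\Gamma(u)+\epsilon)$. Let $c$ be the centroid of this set. By the Minkowski–Radon theorem, $u'=c+(c-u)/d$ also belongs to it.

Write $D=G-\bar G$. Since $c=(u+du')/(d+1)$, convexity of $G$ and the Jensen bound for $\bar G$ give

$$
D(u)\ge(d+1)(D(c)-\epsilon)-dD(u')\ge-(2d+1)\tau-(3d+1)\epsilon.
$$

Using (6) for $H$, we conclude that

$$
L(u)-\min\bar L\ge\Gamma(u)-(2d+2)\tau-(3d+3)\epsilon=-(2d+2)\gamma-(3d+4)\epsilon.\qquad∎
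$$

Give each $z\in X$ probability $\epsilon/(M(\epsilon+\kappa\Gamma(z)))$, and put the remaining mass on a minimizer of $\bar L$. Then $\mathbb E_p\Gamma\le\epsilon/\kappa$. With $V=\mathbb E_p\|\mu-\bar\mu\|^2$, we have on $X$

$$
\|\mu-\bar\mu\|\le\sqrt{(\epsilon+\kappa\Gamma)MV/\epsilon}\le\epsilon+\kappa\Gamma+MV/(4\epsilon).
$$

Lemma A.3 now gives (2) with $\alpha=19d\epsilon$ and $\Lambda=dM/\epsilon$. Taking $\Pi$ to be a $1/(2T)$-net yields

$$
\mathcal R(T)\lesssim d\epsilon T+d^2M\log(3T)/\epsilon.
$$

Choose $\epsilon=16(d\log^2(3T)/T)^{2/(d+4)}$. The right side is then $O(d\epsilon T)$, which is within the claimed bound. If this $\epsilon$ exceeds 1, the claim is trivial. ∎

## B Proof of Theorem 4.1

Constants in this appendix may depend on $d$ and $r$. We may assume that $T$ is large.

### B.1 Smoothing

Let $\tau=1/T$. In each round, draw a matrix $R$ uniformly from the operator-norm ball of radius $\tau$ around $(1-\tau)I$. To play $\beta$, announce $R\beta$ and record $R^\top\hat x(R\beta)$.

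This simulates an agent with features $R^\top x$ and conjugate cost $f^*\circ R$. Since $\|R\|_{\rm op}\le1$, that agent obeys the bounds of Section 2. Each loss changes by at most $8\tau$. The response to any fixed $\beta$ is almost surely unique, because $R\beta$ has a density when $\beta\ne0$.

From now on, a population means a finite mixture of such smoothed agents. With $o$ as in (3), set

$$
\mu=(L,\ o,\ \mathbb E\hat x).
$$

Each round gives an unbiased estimate of $\mu(\beta)$ with coordinates in $[-5,5]$.

We check the first hypothesis of Lemma 3.4. Let $\|\beta'\|\le\|\beta\|$ with $\beta\ne0$, and put $\eta=\|\beta'-\beta\|/\|\beta\|$. The matrix $S=I+(\beta'-\beta)\beta^\top/\|\beta\|^2$ satisfies $S\beta=\beta'$, $\|S-I\|_{\rm op}=\eta$ and $\det S\ge1-\eta$.

For $\eta\le\tau$, both $R$ and $RS$ are uniform on sets that fill a $1-O(\eta/\tau)$ fraction of the concentric ball of radius $\tau+\eta$. Also, $\|RS-R\|_{\rm op}\le\eta$. Hence $\|\mu(\beta)-\mu(\beta')\|\lesssim\eta/\tau$, and this is trivial for $\eta>\tau$. Near the origin, homogeneity gives $\|\mu(\beta)-\mu(0)\|\lesssim\|\beta\|^{\min(1,s-1)}$. A net of mesh $T^{-O(1)}$ therefore serves as $\Pi$, and $\log|\Pi|\lesssim\log T$.

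### B.2 Rounding to rays

For a population, define

$$
a(\beta)=s\,\mathbb E[\hat x(\beta)-\hat x(0)],\qquad B(u,v)=(a(u)-a(v))\cdot(u-v)+8\|u-v\|^2.
$$

The map $a$ is the continuous gradient of a convex function. It is homogeneous of degree $s-1$, and $\|a\|\le3$ on $\mathbb B$.

Let $F$ be $L$ or a coordinate of $m$. Then $F=\mathbb E\psi(g)$ for an agent-dependent $\psi$ with $|\psi'|,|\psi''|\le1$. Convexity gives

$$
0\le g(u)-g(v)-\nabla g(v)\cdot(u-v)\le(\nabla g(u)-\nabla g(v))\cdot(u-v).
$$

Since $g$ is 4-Lipschitz, Taylor's theorem for $\psi$ yields

$$
|F(u)-F(v)-\nabla F(v)\cdot(u-v)|\le B(u,v),\qquad\|\nabla F\|\le4. \tag{7}
$$

Fix a reference population, marked by bars, and put $\Gamma=\bar L-\min\bar L$. For any other population, write $\Delta L=L-\bar L$, and similarly for the other quantities.

**Lemma B.1.** *For $l\in(0,1]$, there is a union $X_l$ of $O(l^{-(d-1)})$ unit segments from the origin, depending only on the reference, with the following property. For all $v\in\mathbb B$ and $\|w\|\le14$, some $u\in X_l$ satisfies*

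$$
w\cdot(u-v)+3\bar B(u,v)\le200\,l^2.
$$

*Proof.* Take as directions a maximal set of unit vectors that is $l$-separated in the metric $\|e-e'\|+\|\bar a(e)-\bar a(e')\|$.

To count them, scale them by radii $t\in[1/2,1]$ spaced $l$ apart. Monotonicity gives

$$
\|u+\bar a(u)-u'-\bar a(u')\|^2\ge\|u-u'\|^2+\|\bar a(u)-\bar a(u')\|^2.
$$

So the points $te+\bar a(te)\in4\mathbb B$ are $\Omega(l)$-separated, and there are $O(l^{-d})$ of them. There are $\Omega(1/l)$ radii, which gives the count.

Next, the map $\Theta(u)=w+3(\bar a(u)-\bar a(v))+25(u-v)$ is the gradient of a convex function. At its minimizer $u_0$ over $\mathbb B$, we have $\Theta(u_0)=-\lambda u_0$. Here $0\le\lambda\le82$, and $\lambda=0$ unless $\|u_0\|=1$.

By maximality and homogeneity, some $u\in X_l$ has $\|u\|=\|u_0\|$ and $\|u-u_0\|+\|\bar a(u)-\bar a(u_0)\|\le l$. Therefore

$$
\Theta(u)\cdot(u-v)\le25l\|u-v\|+\lambda u_0\cdot(v-u)\le25l\|u-v\|+41l^2\le\|u-v\|^2+200l^2.
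$$

The left side equals $w\cdot(u-v)+3\bar B(u,v)+\|u-v\|^2$. ∎

**Lemma B.2.** *(a) If $F$ is $L$ or a coordinate of $\pm\Delta m$, then*

$$
\min_{\mathbb B}F\ge\min_{X_l}\big(F-\|\Delta a\|^2\big)-200l^2.
$$

*(b) Each $v\in\mathbb B$ has a parent $u\in X_l$, depending only on the reference, such that both $\|u-v\|^2$ and $\max_{[u,v]}\Gamma$ are at most $\Gamma(v)+200l^2$.*

*Proof.* (a) By (7), $F(u)\le F(v)+\nabla F(v)\cdot(u-v)+B(u,v)+\bar B(u,v)$, with $\|\nabla F\|\le8$. Moreover,

$$
B(u,v)=\bar B(u,v)+(\Delta a(u)-\Delta a(v))\cdot(u-v)\le2\bar B(u,v)+\|\Delta a(u)\|^2-\Delta a(v)\cdot(u-v).
$$

Apply Lemma B.1 with $w=\nabla F(v)-\Delta a(v)$.

(b) Apply Lemma B.1 with $w=\nabla\bar L(v)$. For $v_t=v+t(u-v)$ with $t\in[0,1]$, monotonicity gives $\bar B(v_t,v)\le t\bar B(u,v)$. By (7),

$$
0\le\Gamma(v_t)\le\Gamma(v)+t\big(200l^2-2\bar B(u,v)\big).
$$

Both claims follow, the first by taking $t=1$. ∎

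### B.3 Construction of the tests

**Lemma B.3.** *There are constants $C$ and $\delta_0>0$ such that, for each reference and $\delta\le\delta_0$, some measure $\nu$ on $\mathbb B$ satisfies*

$$
\int(\delta^2+\Gamma)\,d\nu\le N(\delta):=C\delta^{-(d-1)}\log^{14}(1/\delta),
$$

*and every population with $\int\|\Delta\mu\|^2d\nu\le1$ has $\min L\ge\min\bar L-201\delta^2$.*

*Proof.* A *test* consists of a vector measure $\sigma$, with total variation $\|\sigma\|$, and a tolerance $\eta$. It adds $\|\sigma\|\eta^{-2}|\sigma|$ to $\nu$. If $\int\|\Delta\mu\|^2d\nu\le1$, then Cauchy–Schwarz gives $|\int\Delta\mu\cdot d\sigma|\le\eta$ for every test. We assume this throughout.

The *price* of a test is its contribution to $\int(\delta^2+\Gamma)\,d\nu$. It is at most

$$
\|\sigma\|^2\eta^{-2}\max_{\operatorname{supp}\sigma}(\delta^2+\Gamma).
$$

All tests below depend only on the reference.

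**Step 1: the hidden term.** Put $\omega=\delta^{5/4}$. Take an $\omega$-net of $X_{\sqrt\omega}$ with $O(\omega^{-(d+1)/2})$ points. For each net point $u$ and coordinate $i$, consider the segment from $(1-\omega)u$ to $(1-\omega)u+\omega e_i$.

By (3), the average of $(s-1)\Delta m_i$ on this segment equals the average of $s\Delta o_i$ minus the difference quotient of $\Delta L$. This is a test with $\|\sigma\|\lesssim1/\omega$. Give it tolerance $\omega$. Since $\Delta m$ is Lipschitz, we get $\|\Delta m\|\lesssim\omega$ on $X_{\sqrt\omega}$.

Also test each coordinate of $\Delta a$ at the unit endpoint of each of these rays, with tolerance $\sqrt\omega$. By homogeneity, $\|\Delta a\|^2\lesssim\omega$ on $X_{\sqrt\omega}$. Lemma B.2(a) now gives

$$
\sup_{\mathbb B}\|\Delta m\|\lesssim\omega. \tag{8}
$$

The total price is $O(\omega^{-(d+9)/2})$. This is $O(\delta^{-(d-1)})$ because $d\ge18$.

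**Step 2: interpolation on a ray.** The logistic loss is analytic in the strip $|\operatorname{Im}z|<\pi$. By Bernstein's theorem, a polynomial of degree $O(\log(1/\delta))$ approximates it on $[-4,4]$ within $\delta^4/2$.

Along a ray $t\mapsto te$, each score is a linear combination of $t$ and $t^s$. Thus $\Delta L(te)$ is within $\delta^4$ of a fixed space of continuous functions of dimension $k\lesssim\log^2(1/\delta)$.

Given a continuous weight $W\ge\delta^2$ on the ray, divide a basis of this space by $W$. Choose $k$ *nodes* that maximize the absolute determinant of its values. By Cramer's rule, all interpolation coefficients lie in $[-1,1]$. Hence

$$
\max_{\text{ray}}\frac{|\Delta L|}W\le k\max_{\text{nodes}}\frac{|\Delta L|}W+(k+1)\delta^2. \tag{9}
$$

**Step 3: from coarse rays to fine rays.** Let $q=C_1k$ for a large constant $C_1$. Let $J$ be the largest integer with $q^{J+2}\le\delta^{-1/8}$, which is nonnegative for small $\delta$. For $0\le j\le J$, put

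$$
l_j=\delta q^j,\qquad W_j=l_j^2+\Gamma,\qquad b_j=q^{-3j}/4.
$$

Choose nodes on every ray of $X_{l_j}$ using the weight $W_j$. We show by downward induction that

$$
|\Delta L|\le b_jW_j\quad\text{on }X_{l_j}. \tag{10}
$$

Since $b_j\ge\delta^{3/8}/4$, the last term of (9) is at most $b_j/2$ for small $\delta$. It therefore suffices to prove $|\Delta L|\le3b_jW_j/(8k)$ at the nodes.

At level $J$, test $\Delta L$ at each node with tolerance $b_JW_J/(8k)$. Each test has price $O(q^{6J+2}/l_J^2)$. Using $d-5\ge17$ and $q^{-J}\le q^3\delta^{1/8}$, their total price is at most a constant times

$$
\delta^{-(d-1)}\,q^3\delta^{-2}q^{-J(d-5)}\le\delta^{-(d-1)}q^{54}\delta^{1/8}\lesssim\delta^{-(d-1)}.
$$

For $j<J$, take a node $v$ and write $W=W_j(v)$. Let $u\in X_{l_{j+1}}$ be its parent. Lemma B.2(b) gives $\|u-v\|\lesssim q\sqrt W$ and $W_{j+1}\le201q^2W$ on $[u,v]$. By (3),

$$
\Delta L(v)=\Delta L(u)+s\int_u^v\Delta o\cdot d\beta-(s-1)\int_u^v\Delta m\cdot d\beta.
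$$

Each of the three terms has absolute value at most $b_jW/(8k)$ when $C_1$ is large.

- By induction, the first is at most $201q^2b_{j+1}W=201b_jW/q$.
- We test the second with exactly this tolerance. The price is $O(q^{6j+6})$.
- By (8), the third is $O(\omega q\sqrt W)$. This is $O(q^{-3j-3}W)$, since $\sqrt W\ge\delta q^j$ and $\omega q^{2j+4}\le\delta$.

This proves (10). The total price of these tests is at most a constant times

$$
\sum_jk\,l_j^{-(d-1)}q^{6j+6}\lesssim q^7\delta^{-(d-1)}.
$$

**Step 4: the mean manipulation.** On each ray $te$ of $X_\delta$, choose $v=t^*e$ to maximize $t^{2(s-1)}/W_0(te)$. Test each coordinate of $\Delta\mathbb E\hat x(v)$ with tolerance $\sqrt{W_0(v)}/(4s\sqrt d)$. The price is $O(1)$ per ray.

Also test each coordinate of $\Delta\mathbb E\hat x(0)$ once, with tolerance $\delta/(4s\sqrt d)$ and price $O(\delta^{-2})$. Together these give $\|\Delta a(v)\|^2\le W_0(v)/4$. By homogeneity and the choice of $t^*$, we have $\|\Delta a\|^2\le W_0/4$ on all of $X_\delta$.

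Combining this with (10) at $j=0$, on $X_\delta$ we get

$$
L-\|\Delta a\|^2\ge\min\bar L+\Gamma-\tfrac12(\delta^2+\Gamma)\ge\min\bar L-\delta^2.
$$

Lemma B.2(a) with $F=L$ gives the conclusion. The prices of all steps sum to at most $N(\delta)$. ∎

### B.4 The regret bound

Let $\delta=T^{-1/(d+1)}$ and $N=N(\delta)$. For each $\delta_i=2^i\delta\le\delta_0$ with $i\ge0$, take $\nu_i$ from Lemma B.3. Since $N(\delta_i)\le2^{-i(d-1)}N$, the measure $\sum_i\delta_i^2\nu_i/(2N)$ has mass at most 1. Complete it to a distribution $p$ with an atom at a minimizer of $\bar L$. The same estimate gives $\mathbb E_p\Gamma\le\delta^2$.

Let $V=\mathbb E_p\|\Delta\mu\|^2$, so that $\int\|\Delta\mu\|^2d\nu_i\le2NV/\delta_i^2$. Taking the least $i$ with $\delta_i^2\ge2NV$ gives

$$
\min\bar L-\min L\le201\delta_i^2\lesssim\delta^2+NV.
$$

If no such $i$ exists, then $NV\gtrsim1$, and $\min\bar L-\min L\lesssim NV$ because the losses are bounded.

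Thus (2) holds with $\alpha\lesssim\delta^2$ and $\Lambda\lesssim N$. Lemma 3.4 gives

$$
\mathcal R(T)\lesssim\delta^2T+N\log T\lesssim T^{(d-1)/(d+1)}\log^{15}T.\qquad∎
$$

## C Proofs in Section 5

### C.1 Proof of Theorem 5.1

Let $\iota=C_0\log(dT)$ for a large absolute constant $C_0$. Use Example 5.2 with

$$
\delta=\tfrac12(16T)^{-1/(d-1)},\quad\sigma=\frac1{6\sqrt{d+\iota}},\quad\omega=\frac{4\sqrt\iota}\delta,\quad\lambda=\frac\omega{\sqrt2\,\sigma},\quad\eta=e^{-\iota}.
$$

Lemma A.1 gives $N\ge16T$ vectors $\theta$ for which the sets $U_\theta=\{\beta\in\mathbb B:\|\beta-\theta\|\le\delta\}$ are disjoint. We first ignore the final replacement step in the example.

**The reference loss is minimized on the unit sphere.** At radius $\rho$, the positive score is $\rho^2+Z_\beta$. Here $Z_\beta$ is a centered Gaussian with standard deviation $\tau(\rho)=\sigma\sqrt{\rho^2+\rho^4}$. Hence

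$$
2L_0(\rho)=\mathbb E(1-\rho^2-Z_\beta)_++1+\frac{\rho^2}4\ge\frac{1-\rho^2}2+\frac{\tau(\rho)}{\sqrt{2\pi}}+1+\frac{\rho^2}4,
$$

with equality at $\rho=1$. Since $\tau(1)-\tau(\rho)\le3\sigma(1-\rho^2)$ and $\sigma\le1/6$, we get $L_0(\rho)\ge L_0(1)$.

**The oscillation lowers the loss at $\theta$.** Let $\phi(z)=ze^{-z^2/2}$. Three integrations by parts give

$$
\int_0^\infty\phi(z)\cos\omega z\,dz=-\frac1{\omega^2}+\frac1{\omega^3}\int_0^\infty\phi'''(z)\sin\omega z\,dz.
$$

We have $\phi'''(z)=-(z^4-6z^2+3)e^{-z^2/2}$, so Cauchy–Schwarz gives $\int_0^\infty|\phi'''|\le\sqrt{12\pi}<7$. Since $\omega\ge14$, the display is at most $-1/(2\omega^2)$.

As $Z_\theta$ has variance $2\sigma^2$, it follows that $\mathbb E[|Z_\theta|\cos\lambda Z_\theta]\le-\sigma/(2\omega^2)$. Using symmetry and $\mathbb E\cos\lambda Z_\theta>0$,

$$
L_\theta(\theta)-L_0(1)\le\tfrac18\mathbb E[|Z_\theta|\cos\lambda Z_\theta]\le-\gamma_0,\qquad\gamma_0=\frac\sigma{16\omega^2}.
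$$

**The oscillation is hidden outside $U_\theta$.** Under the reference, $Z_\theta$ and $\hat x(\beta)$ are jointly Gaussian. Writing $\operatorname{sym}$ for the symmetric part of a matrix,

$$
\operatorname{Var}(Z_\theta\mid\hat x(\beta))=\sigma^2\min_w\Big\{\|\theta-w\|^2+\|\theta\theta^\top-\operatorname{sym}(w\beta^\top)\|_F^2\Big\}.
$$

The matrix here equals $\operatorname{sym}(\theta(\theta-\beta)^\top)+\operatorname{sym}((\theta-w)\beta^\top)$. For $\beta\notin U_\theta$, its Frobenius norm is at least $\delta/\sqrt2-\|\theta-w\|$. The conditional variance is therefore at least $\sigma^2\delta^2/4$, and

$$
\big|\mathbb E[\cos\lambda Z_\theta\mid\hat x(\beta)]\big|\le e^{-\lambda^2\sigma^2\delta^2/8}=\eta.
$$

So the likelihood ratio of the observation lies in $[1-\eta,1+\eta]$. The loss is a function of the observation, and hence $|L_\theta(\beta)-L_0(\|\beta\|)|\le\eta$.

**The replacement step is negligible.** By Gaussian concentration, the events $\|x\|>\sigma(\sqrt d+2\sqrt\iota)$ and $\|\Xi\|_{\rm op}>2\sqrt d+2\sqrt\iota$ each have reference probability at most $\eta^2$. The density factor is at most $3/2$, so replacement has probability at most $3\eta^2$. It changes the score by $|Z_\beta|$. By Cauchy–Schwarz, it changes each expected loss by at most $3\sigma\eta\le\eta$.

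For large $C_0$, we have $\eta+3\eta^2\le1/(8T)$ and $3\eta\le\gamma_0/2$. Lemma A.2 applies with $n=0$ and $\gamma=\gamma_0/2$, and gives

$$
\mathcal R(T)\ge\frac{\gamma_0T}8=\frac{\sigma\delta^2T}{2048\,\iota}\gtrsim\frac{T^{(d-3)/(d-1)}}{\sqrt d\,\log^{3/2}(dT)}.\qquad∎
$$

### C.2 Proof of Proposition 5.3

Approximate $\ell$ within $\eta$ on $[-4,4]$ by a polynomial $\tilde\ell$ of degree $O(\log(1/\eta))$. Since $g_t$ is quadratic, $\tilde\ell(y_tg_t(\beta))$ is a polynomial in $\beta$ of degree $k=O(\log(1/\eta))$. It is therefore linear in $D=\binom{d+k}d$ monomials. The learner can compute its value at $\beta_t$ from the label and the score.

For $N$ actions in $\mathbb R^D$ and bounded linear losses fixed in advance, Bubeck et al. (2012) give a bandit algorithm with expected regret $O(\sqrt{DT\log N})$. Run it on an $\eta$-net of $\mathbb B$, for which $\log N\le d\log(3/\eta)$. The net and the polynomial approximation together add $O(\eta T)$. ∎
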